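\documentclass[onecolumn,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[noadjust]{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}[theorem]{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ten}{\otimes}
\newcommand{\EI}{E^{\mathrm{I}}}
\newcommand{\EII}{E^{\mathrm{II}}}
\newcommand{\Dinf}{D^{\mathrm{inf}}}
\newcommand{\Dreg}{D^{\mathrm{inf},\infty}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Dlog}{Dlog}

\allowdisplaybreaks

\begin{document}

\title{An Elementary Proof of the Adversarial Stein Exponent for Finite-Dimensional Quantum Channels with General Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
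\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hayashi, Cheng and Gao on testing two finite-dimensional quantum channels whose joint input is chosen by an adversary. For every pair of channels and every type I error tolerance in $(0,1)$, the Stein exponent is the regularized minimum relative entropy between the two output sets, whether or not the receiver is told the input. The existing proof relies on the generalized asymptotic equipartition property of Fang, Fawzi and Fawzi. We replace it by one operator inequality for the derivative of the logarithm, which turns the closest pair of outputs into an explicit test. No minimax theorem, R\'enyi divergence, pinching or permutation symmetry is used. The original theorem also identifies the exponent with a regularized divergence in which the two channels share their input. We prove this identity under a support condition, show that it can fail without one, and give the formula that holds for all pairs of channels.
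\end{abstract}

\section{Introduction}\label{sec:intro}

A test between a null state $\rho$ and an alternative state $\sigma$ is an operator $0\le T\le I$. It has type I error $\tr((I-T)\rho)$ and type II error $\tr(T\sigma)$. Given $n$ copies and a fixed bound $\eps\in(0,1)$ on the first error, the second can be made to decay with exponent $D(\rho\|\sigma)=\tr(\rho(\log\rho-\log\sigma))$ and no faster. This is the quantum Stein's lemma \cite{HP91,ON00}.

Hayashi, Cheng and Gao \cite{HCG} study an adversarial version for two finite-dimensional channels $\N_1,\N_2$. Alice, who wants the test to fail, prepares an arbitrary state $R$ on $n$ input systems. Bob receives $\N_1^{\ten n}(R)$ or $\N_2^{\ten n}(R)$ and must decide which channel acted. The problem has two variants.

\textbf{Setting I (informed).} Bob learns $R$ before he selects his test.

\textbf{Setting II (non-informed).} Bob selects one test, which has to work for every $R$.

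There are also two divergences, according to whether or not the channels share their input:
\begin{equation}\label{eq:div}
D(\N_1\|\N_2):=\inf_{\xi}D(\N_1(\xi)\|\N_2(\xi)),\qquad
\Dinf(\N_1\|\N_2):=\inf_{\xi,\zeta}D(\N_1(\xi)\|\N_2(\zeta)).
\end{equation}
Their regularizations are
\begin{equation}\label{eq:reg}
D^\infty(\N_1\|\N_2):=\lim_{n\to\infty}\frac1nD(\N_1^{\ten n}\|\N_2^{\ten n}),\qquad
\Dreg(\N_1\|\N_2):=\lim_{n\to\infty}\frac1n\Dinf(\N_1^{\ten n}\|\N_2^{\ten n}).
\end{equation}
The main theorem of that paper \cite[Theorem 3]{HCG} asserts, for all channels and all $\eps\in(0,1)$, that
\begin{equation}\label{eq:chain}
\text{exponent in Setting I}=\text{exponent in Setting II}=\Dreg(\N_1\|\N_2)=D^\infty(\N_1\|\N_2).
\end{equation}

We prove the first two equalities for all finite-dimensional channels, infinite exponents included (Theorem~\ref{thm:main}). The last equality is false in this generality, even when both sides are finite (Example~\ref{exam}). We prove it when $\supp\N_1(I)\subseteq\supp\N_2(I)$, and we determine $D^\infty$ in all remaining cases (Theorem~\ref{thm:common}).

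The difficult part of \eqref{eq:chain} is the existence of a good test in Setting II. In \cite{HCG} this is quoted from Fang, Fawzi and Fawzi \cite{FFF25}, who build on their generalized asymptotic equipartition property \cite{FFF26}. That argument reduces the problem to pairs of states by a minimax theorem and bounds the errors by R\'enyi divergences. It then uses variational formulas to show that measured R\'enyi divergences are superadditive. Finally, it returns to the relative entropy by letting the R\'enyi order tend to one and pinching with respect to permutation-invariant states, as in \cite{BBH}. The later work \cite{FCCGH}, which lets the tester supply an input too, also relies on minimax arguments and on this comparison of measured and unmeasured divergences. The recent short proof of the generalized quantum Stein's lemma in \cite{Gao} requires an i.i.d.\ null hypothesis, so it does not cover \eqref{eq:chain}.

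For classical distributions there is a much more direct method, used by Brand\~ao, Harrow, Lee and Peres \cite{BHLP}. One takes the pair of outputs that is closest in relative entropy and thresholds its likelihood ratio. The first-order optimality conditions then control the errors for all other outputs. For positive definite quantum states $\rho,\sigma$, the two optimality conditions involve two different versions of this ratio:
\begin{equation}\label{eq:two}
\log\rho-\log\sigma\quad\text{for the null hypothesis},\qquad
L:=\frac{d}{dt}\Big|_{t=0}\log(\sigma+t\rho)\quad\text{for the alternative}.
\end{equation}
The first need not be the logarithm of the second. Our observation is that they can still be compared in the operator order:
\begin{equation}\label{eq:key}
\log\big(\theta I+(1-\theta)L\big)\ \ge\ (1-\theta)(\log\rho-\log\sigma)+(\log\theta)I,\qquad 0<\theta<1.
\end{equation}
This takes a few lines to prove (Lemma~\ref{lem:key}). The loss $\log\theta$ does not depend on the dimension, so it disappears on long blocks, and the classical method goes through. Table~\ref{table} compares the two proofs.

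\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Task & Proof through \cite{HCG,FFF25,FFF26} & Present proof\\
\midrule
One test for all inputs & minimax theorem & two derivatives at a minimizer\\
Noncommuting outputs & permutation symmetry, eigenvalue counting, pinching & inequality \eqref{eq:key}\\
Entangled inputs & superadditivity of measured R\'enyi divergences & Markov's inequality for a tensor power\\
Reaching the relative entropy & limit of regularized R\'enyi divergences at order one & no separate step\\
\bottomrule
\end{tabular}
\caption{\textnormal{Ingredients of the lower bound on the Stein exponent.}}\label{table}
\end{table}

We have not found \eqref{eq:key} in the literature, but the other ingredients are known. Optimality conditions for the quantum relative entropy are standard (see, e.g., \cite{BRT}), and a closest pair in trace distance is used to build a test in \cite{FH}. The elementary properties of the derivative of the logarithm can be found in \cite{Aud}, and its role as a quotient of operators is developed in \cite{CL}. The multiplicativity of the largest eigenvalue, which handles entangled inputs, is also the structural fact behind \cite{FFF25}. Our upper bounds use the idea of \cite{HCG} that Alice can mix two inputs.

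Section~\ref{sec:QQ} states and proves the results. Section~\ref{sec:disc} records a finite-block estimate that comes out of the proof.

\section{Adversarial Hypothesis Testing with General Inputs}\label{sec:QQ}

\subsection{Preliminaries and Results}

All Hilbert spaces are finite-dimensional and logarithms are natural. We set $D(\rho\|\sigma)=+\infty$ unless $\supp\rho\subseteq\supp\sigma$. A channel $\N:\mathcal B(\cH_A)\to\mathcal B(\cH_B)$ is completely positive and trace preserving, so its adjoint $\N^*$ is completely positive and unital.

Fix $\eps\in(0,1)$. With $R,S$ ranging over all states on $\cH_A^{\ten n}$ and $T$ over all tests on $\cH_B^{\ten n}$, put
\begin{align*}
\EI_n&:=-\log\,\sup_R\,\inf_T\Big\{\tr\big(T\N_2^{\ten n}(R)\big)\ \Big|\ \tr\big((I-T)\N_1^{\ten n}(R)\big)\le\eps\Big\},\\
\EII_n&:=-\log\,\inf_T\Big\{\max_S\tr\big(T\N_2^{\ten n}(S)\big)\ \Big|\ \max_R\tr\big((I-T)\N_1^{\ten n}(R)\big)\le\eps\Big\}.
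\end{align*}
In \cite{HCG} these are denoted by $D_h^\eps(\N_1^{\ten n}\|\N_2^{\ten n})$ and $D_h^\eps(\{\N_1^{\ten n}(R)\}_R\|\{\N_2^{\ten n}(S)\}_S)$. An informed Bob may ignore his information, so $0\le\EII_n\le\EI_n$. He may also ignore an output system, so both sequences are nondecreasing in $n$.

\begin{theorem}[Stein exponent in both settings]\label{thm:main}
For any finite-dimensional channels $\N_1,\N_2$ and any $\eps\in(0,1)$,
\[
\lim_{n\to\infty}\frac1n\EI_n=\lim_{n\to\infty}\frac1n\EII_n=\Dreg(\N_1\|\N_2),
\]
where all three limits exist in $[0,+\infty]$.
\end{theorem}

To describe $D^\infty$, call an input state $\xi$ \emph{admissible} if $\supp\N_1(\xi)\subseteq\supp\N_2(\xi)$. Let $\cK\subseteq\cH_A$ be the span of the supports of all admissible states, and let $\N_i|_{\cK}$ be the restriction of $\N_i$ to inputs supported on $\cK$.

\begin{theorem}[Regularized divergence with a common input]\label{thm:common}
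Let $\N_1,\N_2$ be finite-dimensional channels.
\begin{enumerate}
\item[(a)] If $\supp\N_1(I)\subseteq\supp\N_2(I)$, then $D^\infty(\N_1\|\N_2)=\Dreg(\N_1\|\N_2)$.
\item[(b)] In general, $D^\infty(\N_1\|\N_2)=\Dreg\big(\N_1|_{\cK}\,\big\|\,\N_2|_{\cK}\big)$, where the right side is read as $+\infty$ if $\cK=\{0\}$.
\end{enumerate}
\end{theorem}

Thus the whole of \eqref{eq:chain} holds under the condition in (a), for instance whenever $\N_2$ has one output of full rank. By (b), it holds exactly when restricting the inputs to $\cK$ leaves $\Dreg$ unchanged. This can fail.

\begin{exam}\label{exam}
Let $\cH_A=\mathbb C^3$ and $\cH_B=\mathbb C^3\oplus\mathbb C^2$, and let $\omega_1\ne\omega_2$ be positive definite qubit states. Writing $p_x=\langle x|\xi|x\rangle$ for $x=0,1,2$, define
\[
\N_1(\xi)=\diag(p_0,p_1,0)\oplus p_2\,\omega_1,\qquad
\N_2(\xi)=\diag(0,p_0,p_1)\oplus p_2\,\omega_2 .
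\]
Since $\N_1(|1\rangle\langle1|)=\N_2(|0\rangle\langle0|)$, we have $\Dreg(\N_1\|\N_2)=0$. An admissible state must have $p_0=0$, and hence also $p_1=0$. So $\cK=\mathbb C|2\rangle$, and Theorem~\ref{thm:common}(b) gives $D^\infty(\N_1\|\N_2)=D(\omega_1\|\omega_2)\in(0,\infty)$.
\end{exam}

The step that breaks down in the proof of \cite[Lemma 5]{HCG} is the removal, as $\epsilon\to0$, of a term $\epsilon D(\N_1(\sigma)\|\N_2(\sigma))$. This term may be infinite.

Besides the weak law of large numbers, the proofs use only the following textbook facts \cite{Bhatia,OP}.
\begin{itemize}
\item If $0<X\le Y$, then $Y^{-1}\le X^{-1}$ and $\log X\le\log Y$.
\item The relative entropy of states is nonnegative, jointly lower semicontinuous, and convex in its first argument. If $\tau\ge c\,\sigma$ with $c>0$, then $D(\rho\|\tau)\le D(\rho\|\sigma)-\log c$.
\item For $X>0$ and Hermitian $H$,
\begin{equation}\label{eq:dlog}
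\Dlog[X](H):=\frac{d}{dt}\Big|_{t=0}\log(X+tH)=\int_0^\infty(X+uI)^{-1}H(X+uI)^{-1}\,du .
\end{equation}
In particular, $\Dlog[X]$ preserves the operator order, is self-adjoint for the trace inner product, and sends $X$ to $I$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}: the Stein exponent}

We begin with the operator inequality.

\begin{lemma}\label{lem:key}
Let $\rho,\sigma>0$, $L=\Dlog[\sigma](\rho)$ and $\theta\in(0,1)$. Then \eqref{eq:key} holds.
\end{lemma}

\begin{proof}
For $t\ge0$ let $L_t:=\frac{d}{dt}\log(\sigma+t\rho)=\Dlog[\sigma+t\rho](\rho)$. This operator is positive definite, and
\[
L_t\le L,\qquad tL_t\le I .
\]
The first bound holds because $L_0=L$ and $\frac{d}{dt}L_t=-2\int_0^\infty G\rho G\rho G\,du\le0$, where $G=(\sigma+t\rho+uI)^{-1}$. The second follows by applying $\Dlog[\sigma+t\rho]$ to $t\rho\le\sigma+t\rho$.

Hence $L_t^{-1}$ dominates both $L^{-1}$ and $tI$, and therefore also their average $\theta L^{-1}+(1-\theta)tI$. Inverting again and integrating, we get
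\[
\log\rho-\log\sigma\le\log(\sigma+\rho)-\log\sigma=\int_0^1L_t\,dt
\le\int_0^1\big(\theta L^{-1}+(1-\theta)tI\big)^{-1}dt
=\frac1{1-\theta}\log\frac{\theta I+(1-\theta)L}{\theta}.
\]
The last integral is computed in an eigenbasis of $L$. Rearranging gives \eqref{eq:key}.
\end{proof}

The next two lemmas bound the exponents in terms of the single-letter quantity $\Dinf$.

\begin{lemma}\label{lem:direct}
For any channels $\N_1,\N_2$ and any $\eps,\theta\in(0,1)$,
\[
\liminf_{n\to\infty}\frac1n\EII_n\ge(1-\theta)\Dinf(\N_1\|\N_2)+\log\theta .
\]
\end{lemma}

\begin{proof}
In the first two steps we assume that every output state of either channel is positive definite.

\textbf{Step 1: the closest pair.} The two sets of output states are compact and convex. Choose outputs $\rho$ of $\N_1$ and $\sigma$ of $\N_2$ that attain $d:=\Dinf(\N_1\|\N_2)$, and let $L=\Dlog[\sigma](\rho)$. For any outputs $\rho'$ of $\N_1$ and $\sigma'$ of $\N_2$, minimality gives
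\begin{align*}
0&\le\frac{d}{dt}\Big|_{t=0}D\big(\rho+t(\rho'-\rho)\,\big\|\,\sigma\big)=\tr\big(\rho'(\log\rho-\log\sigma)\big)-d,\\
0&\le\frac{d}{dt}\Big|_{t=0}D\big(\rho\,\big\|\,\sigma+t(\sigma'-\sigma)\big)=-\tr\big(\rho\Dlog[\sigma](\sigma'-\sigma)\big)=1-\tr(\sigma'L).
\end{align*}
Equivalently, $\N_1^*(\log\rho-\log\sigma)\ge dI$ and $\N_2^*(L)\le I$. Put $X:=\theta I+(1-\theta)L$ and $a:=(1-\theta)d+\log\theta$. Using Lemma~\ref{lem:key}, we obtain
\begin{equation}\label{eq:witness}
\N_1^*(\log X)\ge aI,\qquad\N_2^*(X)\le I .
\end{equation}

\textbf{Step 2: the test.} Fix $r<a$ and let $Z:=e^{-r}X$, so that $\N_1^*(\log Z)\ge(a-r)I$. Since
\[
\N_1^*(Z^{-s})=I-s\,\N_1^*(\log Z)+O(s^2)\qquad(s\to0),
\]
there are $s>0$ and $q\in(0,1)$ with $\N_1^*(Z^{-s})\le qI$. Let $T_n$ be the spectral projection of $Z^{\ten n}$ for the interval $[1,\infty)$. Then $I-T_n\le(Z^{-s})^{\ten n}$ and $T_n\le Z^{\ten n}$, whence
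\[
(\N_1^*)^{\ten n}(I-T_n)\le\big(\N_1^*(Z^{-s})\big)^{\ten n}\le q^nI,\qquad
(\N_2^*)^{\ten n}(T_n)\le\big(\N_2^*(Z)\big)^{\ten n}\le e^{-nr}I .
\]
For every input, the two errors of $T_n$ are therefore at most $q^n$ and $e^{-nr}$. So $\EII_n\ge nr$ as soon as $q^n\le\eps$, and we let $r\uparrow a$.

\textbf{Step 3: arbitrary channels.} For $\delta\in(0,1)$, Bob can first apply the depolarizing channel $\Lambda_\delta(\omega)=(1-\delta)\omega+\delta\tr(\omega)I/\dim\cH_B$ to each output. Steps 1 and 2 then give the claimed bound with $d_\delta:=\Dinf(\Lambda_\delta\circ\N_1\|\Lambda_\delta\circ\N_2)$ in place of $\Dinf(\N_1\|\N_2)$. By compactness, there is a sequence $\delta_j\to0$ along which inputs attaining $d_{\delta_j}$ converge. Lower semicontinuity gives $\liminf_jd_{\delta_j}\ge\Dinf(\N_1\|\N_2)$, whether or not the right side is finite.
\end{proof}

\begin{lemma}\label{lem:converse}
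For any channels $\N_1,\N_2$ and any $\eps\in(0,1)$,
\[
\limsup_{n\to\infty}\frac1n\EI_n\le\Dinf(\N_1\|\N_2).
\]
\end{lemma}

\begin{proof}
Take any outputs $\rho=\N_1(\xi)$ and $\sigma=\N_2(\zeta)$ with $d:=D(\rho\|\sigma)<\infty$. It suffices to bound the left side by $d$. Put $\delta:=(1-\eps)/2$, and let Alice send $R=(1-\delta)\xi^{\ten n}+\delta\zeta^{\ten n}$. A test $T$ with type I error at most $\eps$ satisfies $2\delta\le\tr(T\N_1^{\ten n}(R))\le\tr(T\rho^{\ten n})+\delta$. Thus
\begin{equation}\label{eq:mix}
\tr(T\rho^{\ten n})\ge\delta,\qquad\text{while}\qquad\tr\big(T\N_2^{\ten n}(R)\big)\ge\delta\tr(T\sigma^{\ten n}).
\end{equation}
The claim is now the strong converse for two states \cite{ON00}. We include the standard argument with two typical projections (cf.\ \cite{BS}).

Fix $\eta>0$ and let $h:=-\tr(\rho\log\rho)$. Let $P$ be the spectral projection of $\rho^{\ten n}$ for eigenvalues at most $e^{-n(h-\eta)}$, and $Q$ that of $\sigma^{\ten n}$ for eigenvalues at least $e^{-n(h+d+\eta)}$. Then
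\[
QP\rho^{\ten n}PQ\le e^{-n(h-\eta)}Q\le e^{n(d+2\eta)}\sigma^{\ten n}.
\]
By the law of large numbers, $\tr(P\rho^{\ten n})\to1$ and $\tr(Q\rho^{\ten n})\to1$. Insert $I=QP+Q(I-P)+(I-Q)$ and use the triangle inequality for the Hilbert--Schmidt norm:
\[
\sqrt\delta\le\big\|T^{1/2}(\rho^{\ten n})^{1/2}\big\|_2\le\big\|T^{1/2}QP(\rho^{\ten n})^{1/2}\big\|_2+o(1)\le\sqrt{e^{n(d+2\eta)}\tr(T\sigma^{\ten n})}+o(1),
\]
uniformly in $T$. With \eqref{eq:mix}, this gives $\EI_n\le n(d+2\eta)+\log(4/\delta^2)$ for large $n$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $m\ge1$ and write $D_m:=\Dinf(\N_1^{\ten m}\|\N_2^{\ten m})$. For $k=\lfloor n/m\rfloor\ge1$ we have $\EII_{km}\le\EII_n\le\EI_n\le\EI_{(k+1)m}$. Applying Lemmas~\ref{lem:direct} and~\ref{lem:converse} to the channels $\N_1^{\ten m},\N_2^{\ten m}$ therefore gives
\begin{equation}\label{eq:sandwich}
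\frac{(1-\theta)D_m+\log\theta}{m}\le\liminf_{n\to\infty}\frac1n\EII_n\le\limsup_{n\to\infty}\frac1n\EI_n\le\frac{D_m}{m}.
\end{equation}
Take $\limsup_m$ on the left and $\liminf_m$ on the right, and then let $\theta\to0$. It follows that $D_m/m$ converges in $[0,+\infty]$, and that $\EII_n/n$ and $\EI_n/n$ have the same limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm:common}: a common input}

\begin{proof}[Proof of Theorem \ref{thm:common}]
(a) Let $\pi=I/\dim\cH_A$. By hypothesis, all outputs of both channels are supported in $\supp\N_2(\pi)$. Replacing $\cH_B$ by this subspace, we may assume that $\N_2(\pi)\ge\lambda I$ for some $\lambda>0$. Given $n\ge2$ and inputs $R,S$, put
\[
R':=\Big(1-\frac1n\Big)R+\frac1nW,\qquad W:=\frac{S+\pi^{\ten n}}2,\qquad\tau:=\N_2^{\ten n}(R').
\]
Then $2n\tau\ge\N_2^{\ten n}(S)$ and $2n\tau\ge\lambda^nI$. The second bound implies $D(\omega\|\tau)\le\log(2n)-n\log\lambda$ for every state $\omega$. By convexity in the first argument,
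\begin{align*}
D\big(\N_1^{\ten n}(R')\|\tau\big)
&\le\Big(1-\frac1n\Big)D\big(\N_1^{\ten n}(R)\|\tau\big)+\frac1nD\big(\N_1^{\ten n}(W)\|\tau\big)\\
&\le D\big(\N_1^{\ten n}(R)\|\N_2^{\ten n}(S)\big)+\log\frac{2n}\lambda .
\end{align*}
Taking the infimum over $R,S$ gives the upper bound in
\[
D_n\le D(\N_1^{\ten n}\|\N_2^{\ten n})\le D_n+\log\frac{2n}{\lambda},
\]
and the lower bound is clear from \eqref{eq:div}. Divide by $n$ and let $n\to\infty$.

(b) If $D(\N_1^{\ten n}(R)\|\N_2^{\ten n}(R))$ is finite, then $\N_1^{\ten n}(R)\le C\,\N_2^{\ten n}(R)$ for some $C$. Taking partial traces shows that each one-system marginal of $R$ is admissible. Hence each marginal is supported on $\cK$, and $R$ is supported on $\cK^{\ten n}$. If $\cK=\{0\}$, there is no such $R$, and $D^\infty(\N_1\|\N_2)=+\infty$.

Otherwise, restricting both channels to $\cK$ leaves $D(\N_1^{\ten n}\|\N_2^{\ten n})$ unchanged for every $n$. Averaging finitely many admissible states gives an admissible state whose support is $\cK$. Since $\supp\N_i(\xi)$ depends only on $\supp\xi$, the restricted channels satisfy the hypothesis of (a), and (a) gives the formula.
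\end{proof}

\section{Discussions}\label{sec:disc}

The test in the proof is explicit. Bob divides the outputs into blocks of length $m$ and, if necessary, depolarizes each block slightly. He computes $L$ from the closest pair of block outputs and measures it on every block. He then compares the sum of $\log(\theta+(1-\theta)\ell)$ over the observed eigenvalues $\ell$ with a threshold.

The proof also shows how long the blocks must be. If $0<D_m<\infty$, then choosing $\theta=1/(1+D_m)$ in \eqref{eq:sandwich} gives
\[
0\le\frac{D_m}m-\Dreg(\N_1\|\N_2)\le\frac{1+\log(1+D_m)}m ,
\]
and this is trivially true when $D_m=0$. The bound depends only on $m$ and $D_m$, whereas the estimates in \cite{FFF25,FFF26} involve the output dimension.

Finally, we explain how Lemma~\ref{lem:key} replaces two tools at once. The measured relative entropy satisfies $D_{\mathrm M}(\rho\|\sigma)=\sup_{X>0}\{\tr(\rho\log X)+1-\tr(\sigma X)\}$ \cite{BFT}. So \eqref{eq:witness} certifies that $D_{\mathrm M}\ge a$ for every pair of outputs, and certificates of this type underlie \cite{FFF26}. For positive definite states, taking the expectation of \eqref{eq:key} in $\rho$ gives $D_{\mathrm M}(\rho\|\sigma)\ge(1-\theta)D(\rho\|\sigma)+\log\theta$. This does the work of pinching and permutation symmetry. Because \eqref{eq:key} is an operator inequality, its expectation can be taken in every other output $\rho'$ as well, with the same $X$. This does the work of the minimax theorem.

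\end{document}
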